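# Strong convergence of a mixed finite element discretization of dynamical optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we prove that the mixed finite element scheme of Natale and Todeschi for quadratic optimal transport computes the density in norm, without any regularization. For piecewise linear dual variables and arbitrary data of finite entropy, the discrete densities converge in $L^1$, uniformly in time, except possibly on the mass that is at rest or moves along the mesh. On standard meshes, an explicit change of variables removes this exception. For piecewise constant dual variables and Brezzi–Douglas–Marini momenta, we show that every simplicial mesh carries minimizers which vanish on about half of the elements or more.

## 1. Introduction

Optimal transport is often used to interpolate between two observed densities, such as two images of a physical field. The quantity of interest is then the interpolating density itself. Weak convergence of a numerical method says little about it, since the computed picture may still be dominated by oscillations at the scale of the mesh.

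Given probability densities $\rho_0,\rho_1$ on a convex domain $D$, the interpolation solves the convex problem of Benamou and Brenier [2],

$$
\inf\Big\{\int_0^1\!\!\int_D\frac{|m|^2}{2\rho}\ ;\ \partial_t\rho+\operatorname{div}m=0,\ \ m\cdot n_{\partial D}=0,\ \ \rho(0)=\rho_0,\ \rho(1)=\rho_1\Big\}. \tag{1.1}
$$

Its value is $\frac12W_2^2(\rho_0,\rho_1)$. The functional is positively one-homogeneous, so it gives no direct control on oscillations of $\rho$.

Natale and Todeschi [13] extended the staggered scheme of Papadakis, Peyré and Oudet [15] to $H(\operatorname{div})$-conforming finite elements. They defined the action by duality with discontinuous polynomials of degree $r\in\{0,1\}$. For $r=1$ they proved weak convergence of measures, using the framework of Lavenant [11]. They left stability open, noting that the linear theory of mixed methods does not apply. In their experiments the case $r=1$ looked stable, whereas $r=0$ with $\mathcal{BDM}_1$ momenta oscillated strongly.

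The same authors found similar oscillations for finite volumes [14]. There they estimated the error on the cost and on the potential for smooth positive solutions, but not the error on the density. For another scheme, Ishida and Lavenant [10] obtained the rate $O(\sqrt h)$ for the cost with arbitrary data, and convergence of the velocity under additional regularity. We know of no published proof of norm convergence of the density, for an unregularized discretization of (1.1), with data that may vanish or jump.

### 1.1. Contributions and structure of the paper

We prove such a result for the scheme of [13] with $r=1$. For all data of finite entropy, Theorem 5.2 gives

$$
\limsup_{h\to0}\ \sup_{t\in[0,1]}\|\rho_h(t)-\rho_t\|_{L^1}\le 2\,\rho_0\big(\{x\,;\ \nabla u(x)-x\in\mathcal Z\}\big).
$$

Here $\rho_t$ is the exact interpolation, $\nabla u$ is the optimal map, and $\mathcal Z$ is the cone of vectors aligned with the meshes. This cone is Lebesgue negligible for Cartesian and uniformly refined meshes. For arbitrary quasiuniform simplicial meshes it reduces to $\{0\}$ after a small displacement of the vertices. Whenever $\mathcal Z$ is negligible, a generic contraction of the target gives a strongly convergent method for all data of finite entropy (Corollary 5.3). We also prove that the instability observed for $r=0$ occurs on every simplicial mesh (Theorem 5.4).

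The mechanism is the following. For $r=1$, the action forces the momentum to be close to density times velocity throughout each element. Since normal fluxes are continuous, the density cannot then jump much across a facet crossed by the flow. The scheme therefore contains a hidden discrete Fisher information, with weight $h^2$. We show that its total contribution to the cost is $o(h)$. This is precisely the size needed for $\sqrt{\rho_h}$ to satisfy a linear equation in the limit, and strong convergence follows from that equation.

Two ingredients come from other settings. We perturb the geodesic by the heat flow and use an entropy identity, as in Erbar, Maas and Renger [8] (see also [1]). We also use renormalization in the sense of DiPerna and Lions [6]. Discrete versions of it were developed in [4, 17], where the jumps are controlled by upwinding. The present scheme has no upwinding.

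Section 2 fixes the notation, Section 3 concerns the continuous problem, and Section 4 describes the meshes and spaces. The results are stated in Section 5, and the two theorems are proved in the appendices.

## 2. Notation

Throughout, $D\subset\mathbb R^d$, $d\in\{2,3\}$, is a compact convex polytope with interior $\mathring D$ and diameter $L$. We set $\Omega=(0,1)\times D$ and $t_*=\min(t,1-t)$. The set $D_s=\{x\in D;\ \operatorname{dist}(x,\partial D)\ge s\}$ is convex. We identify absolutely continuous measures with their densities and write

$$
J(\rho,w)=\int\frac{|w|^2}{\rho},\qquad I(\rho)=J(\rho,\nabla\rho),\qquad H(\rho)=\int\rho\log\rho .
$$

The functional $J$ is defined on measures, with $\rho\ge0$, and equals $+\infty$ unless $w\ll\rho$. It is convex and one-homogeneous, hence subadditive. It does not increase when both arguments are convolved with a probability density or pushed forward by a map.

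A *curve* is a weakly continuous solution $(\rho,m)$ of $\partial_t\rho+\operatorname{div}m=0$ with $\rho\ge0$. We fix a smooth probability density $g$ supported in the unit ball with $I(g)<\infty$, and put $g_s=s^{-d}g(\cdot/s)$. Limits are taken as $h\to0$ along a fixed sequence of meshes. The constants $c,C>0$ do not depend on the mesh size or the time step.

## 3. Dynamical formulation of optimal transport

Let $\rho_0,\rho_1$ be probability densities on $D$ with $H(\rho_0),H(\rho_1)<\infty$. We recall some classical facts [5, 12, 16].

The optimal map is the gradient of a convex function $u$, and its inverse is $\nabla u^*$. Put $v_0(x)=\nabla u(x)-x$ and $X_t(x)=x+tv_0(x)$. The optimal density in (1.1) is $\rho_t=(X_t)_\#\rho_0$. For every Borel set $G$, the function $t\mapsto H((X_t)_\#(1_G\rho_0))$ is convex.

In particular $H(\rho_t)$ is convex, finite and lower semicontinuous on $[0,1]$, hence continuous. Pinsker's inequality gives

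$$
H(f)+H(f')-2H\big(\tfrac{f+f'}2\big)\ge\tfrac14\|f-f'\|_{L^1}^2
$$

for probability densities $f,f'$. It follows that $t\mapsto\rho_t$ is continuous in $L^1$.

We may choose $u$ on $\mathbb R^d$ so that $\phi_0=u-|x|^2/2$ is $L$-Lipschitz. Indeed, if $\phi_1$ is a Kantorovich potential for the target, take

$$
\phi_0(x)=\max_{y\in D}\big\{\phi_1(y)-\tfrac12|x-y|^2+\tfrac12(|x-y|-L)_+^2\big\}.
$$

For $0<t<1$ let $\phi(t,z)=\min_x\{\phi_0(x)+|z-x|^2/(2t)\}$ and $v=\nabla\phi$. Each $z$ equals $(1-t)x+ty$ for a unique pair with $y\in\partial u(x)$, and then $v(t,z)=y-x$. Thus $v$ is constant along these segments. By monotonicity of $\partial u$, it is locally Lipschitz, and

$$
\partial_t\phi+\tfrac12|v|^2=0,\qquad |v|\le L,\qquad -\frac{\mathrm{Id}}{1-t}\le\nabla v\le\frac{\mathrm{Id}}t. \tag{3.1}
$$

Moreover $v(t,z)\to v_0(x)$ as $(t,z)\to(0,x)$, if $u$ is differentiable at $x$. Likewise $v(t,z)\to v_1(y):=y-\nabla u^*(y)$ as $(t,z)\to(1,y)$, if $u^*$ is differentiable at $y$. We write $v_t=v(t,\cdot)$.

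### 3.1. A shifted potential

The field $v$ may be rough at $t=0$ and $t=1$. For $0<\delta\le1/4$ we therefore set

$$
\psi(t,x)=(1-2\delta)\,\phi\big(\delta+(1-2\delta)t,\,x\big),\qquad b=\nabla\psi,\qquad \Lambda(t)=\frac1{\delta+t_*}.
$$

By (3.1),

$$
\partial_t\psi+\tfrac12|b|^2=0,\quad \partial_tb+(b\cdot\nabla)b=0,\quad |b|\le L,\quad |\nabla_{t,x}b|\le C\Lambda,\quad \int_D|\Delta\psi(t)|\le C. \tag{3.2}
$$

For the last bound, note that $|\int_D\Delta\psi|\le L|\partial D|$ and that, at each time, $\Delta\psi$ is bounded on one side by $2d$. Differentiating along $X_t$ gives

$$
\psi(1,X_1)-\psi(0,X_0)=\tfrac12|v_0|^2-\tfrac12\int_0^1|v_0-b(t,X_t)|^2\,dt. \tag{3.3}
$$

**Lemma 3.1.** *One can choose $\delta=\delta_h\to0$ so that $h/\delta\to0$ and*

$$
\Gamma:=\int_D\int_0^1|v_0-b(t,X_t)|^2\,dt\,\rho_0\,dx=o(h).
$$

*Proof.* Let $t'=\delta+(1-2\delta)t$. Since $v(t',X_{t'})=v_0$ and $|t-t'|\le\delta$, we have $|v_0-b(t,X_t)|\le C\delta\Lambda(t)$.

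On $(0,1/2)$ substitute $t=\delta s$. The integrand is then bounded by $C(1+s)^{-2}$. As $\delta\to0$, it tends to zero for every $s$ and $\rho_0$-a.e. $x$. The interval $(1/2,1)$ is treated in the same way, because $\rho_1$ has a density. Hence $\Gamma=o(\delta)$ by dominated convergence, and it suffices to let $\delta/h$ tend to infinity slowly enough. ∎

We fix this choice and define the *residual* of a pair $(\rho,m)$ by

$$
\mathcal E(\rho,m)=\int_0^1J(\rho,m-\rho b)\,dt .
$$

The function $\Lambda$ varies by a bounded factor on intervals of length $O(h)$, and

$$
h^2\int_0^1\Lambda^2\,dt\le 2h^2/\delta=o(h). \tag{3.4}
$$

Consequently, for densities of unit mass, changing $b$ by $O(h\Lambda)$ at most doubles the residual, up to $o(h)$. This applies when $b$ is evaluated or averaged at distance $O(h)$ in space-time.

## 4. Mixed finite element setting

### 4.1. Finite element spaces on $D$

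The mesh $\mathcal T_h$ is a face-to-face partition of $D$ into simplices, or into parallelotopes, such that

$$
\operatorname{diam}T\le h,\qquad h^d\le C_{\rm mesh}|T|\qquad\text{for all }T\in\mathcal T_h .
$$

Let $Q_h$ be the space of piecewise constants, and $\Pi_h$ the projection onto it. The space $V_h\subset H(\operatorname{div};D)$ is $\mathcal{RT}_0$ or $\mathcal{BDM}_1$ on simplices and $\mathcal{RT}_{[0]}$ on parallelotopes, with zero normal trace on $\partial D$ (see [3]). Its members are affine on each element and have piecewise constant divergence.

The lowest order Raviart–Thomas interpolant $R_h$ acts element by element and reproduces constants. It sends smooth fields tangent to $\partial D$ into $V_h$. By the divergence theorem and the trace inequality,

$$
\operatorname{div}R_hw=\Pi_h\operatorname{div}w,\qquad \sup_T|R_hw|\le\frac C{|T|}\int_T\big(|w|+h|\nabla w|\big). \tag{4.1}
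$$

### 4.2. Finite element spaces on $\Omega$

Let $\tau=1/N$ and $t_i=i\tau$. We assume throughout that $\tau\le Ch$. The space-time elements are the prisms $S=(t_{i-1},t_i]\times T$.

A field $\sigma=(\rho,m)$ is *admissible* if $\rho$ is continuous and piecewise affine in time with values $\rho^i\in Q_h$ at $t_i$, if $m=m^i\in V_h$ on $(t_{i-1},t_i]$, and if

$$
\rho^i-\rho^{i-1}+\tau\operatorname{div}m^i=0,\qquad\rho^0=\Pi_h\rho_0,\qquad\rho^N=\Pi_h\rho_1 .
$$

Such a field is divergence free in $\Omega$ and has unit mass at all times. A bar denotes the average on each prism, so that $\bar\rho=(\rho^{i-1}+\rho^i)/2$ on the $i$-th slab. We extend $\bar\rho$ to $t=0$ by continuity.

### 4.3. Transversal directions

A vector $w\in\mathbb R^d$ is *transversal* to the sequence of meshes if there are $\gamma>0$ and $M\in\mathbb N$ with the following property. In each mesh, any two elements that share a facet and lie in $D_{Mh}$ are joined by a chain of at most $M$ elements, in which consecutive elements share a facet $F$ with $|w\cdot n_F|\ge\gamma$.

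All other vectors are called *aligned*. They form a closed cone $\mathcal Z$ containing $0$. On a compact subset of $\mathbb R^d\setminus\mathcal Z$, the constants $\gamma$ and $M$ can be chosen uniformly.

**Proposition 4.1.**

1. *If the facet normals of all the meshes belong to one finite set, then $\mathcal Z$ lies in a finite union of hyperplanes. This covers Cartesian grids and the standard uniform refinements of a fixed mesh.*
2. *Suppose the meshes are simplicial and in general position: any two facets in $D_{Ch}$ with a common $(d-2)$-face span hyperplanes meeting at an angle at least $\alpha_0>0$. Then $\mathcal Z=\{0\}$.*
3. *For every small $\varepsilon_0>0$, any sequence of simplicial meshes can be put in general position by moving its interior vertices by at most $\varepsilon_0h$.*

*Proof.* For (1), use chains of two elements.

For (2), let $|w|=1$ and let $F$ be a facet. By shape regularity, $F$ has a $(d-2)$-face $e$ such that the component of $w$ orthogonal to $e$ has length at least $c$. The normals of the facets containing $e$ lie in the plane orthogonal to $e$, and their directions are separated by $\alpha_0$. For small $\gamma$, at most one of these facets has $|w\cdot n|<\gamma$. If it is $F$, go around $e$ the other way.

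For (3), we proceed as in sliver removal [7] and move the interior vertices one at a time. For the current vertex, consider the affine hulls of at most $d$ vertices already treated and lying within distance $4h$ of it. There are boundedly many such hulls. Hence the vertex can be placed, within distance $\varepsilon_0h$, at distance at least $c\varepsilon_0h$ from all of them.

The $d+1$ vertices of two facets as in (2) then span a simplex of volume at least $c(\varepsilon_0h)^d$, which bounds the angle from below. For small $\varepsilon_0$ the mesh remains valid and shape regular. ∎

## 5. Discrete dynamical formulation and convergence

Let $X^r_{h,\tau}$, $r\in\{0,1\}$, consist of the functions that, on each prism, are constant in time and of degree $r$ in space. On parallelotopes the degree is understood in each reference variable. With $K=\{(q_0,q')\in\mathbb R\times\mathbb R^d;\ q_0+|q'|^2/2\le0\}$, the action of [13] is

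$$
\mathcal A^r(\sigma)=\sup\Big\{\int_\Omega q\cdot\sigma\ ;\ q\in(X^r_{h,\tau})^{d+1},\ q\in K\text{ a.e.}\Big\}.
$$

The discrete problem is

$$
\min\{\mathcal A^r(\sigma)\ ;\ \sigma\text{ admissible},\ \rho\ge0\}. \tag{5.1}
$$

**Lemma 5.1.** *Let $\theta=1/(d+2)$ on simplices and $\theta=1/3$ on parallelotopes. Then*

$$
\mathcal A^r(\sigma)=\int_\Omega\frac{|\bar m|^2+r\theta\,|m-\bar m|^2}{2\bar\rho}.
$$

*The value is $+\infty$ if, on some prism, $\bar\rho<0$, or $\bar\rho=0$ and the numerator is not zero.*

*Proof.* The case $r=0$ is immediate. For $r=1$, let $z_1,\dots,z_k$ be the vertices of $T$ and $\lambda_j$ the nodal basis. By convexity, $q\in K$ on $S$ if and only if every nodal value lies in $K$. The supremum on $S$ is therefore

$$
\frac{|S|}k\sum_j\frac{|\mu_j|^2}{2\bar\rho},\qquad \mu_j=\frac k{|T|}\int_Tm\lambda_j .
$$

For affine $m$, direct integration gives

$$
\mu_j=\bar m+\theta\,(m(z_j)-\bar m),\qquad\frac1{|T|}\int_T|m-\bar m|^2=\frac\theta k\sum_j|m(z_j)-\bar m|^2 .
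$$

The formula follows. ∎

Minimizers exist as soon as the infimum is finite, because $(\rho,\bar m)$ is bounded on sublevel sets, and so is $m$ when $r=1$.

**Theorem 5.2.** *Let $\rho_0,\rho_1$ have finite entropy and let $r=1$.*

1. *With or without the constraint $\rho\ge0$, the minimum in (5.1) equals $\frac12W_2^2(\rho_0,\rho_1)+o(h)$.*
2. *Let $\sigma_h=(\rho_h,m_h)$ be admissible fields with $\mathcal A^1(\sigma_h)\le\frac12W_2^2(\rho_0,\rho_1)+o(h)$, for instance minimizers. Put $\mu_{\mathcal Z}=\rho_0(\{v_0\in\mathcal Z\})$. Then*

$$
\limsup_{h\to0}\sup_{t\in[0,1]}\|\rho_h(t)-\rho_t\|_{L^1(D)}\le2\mu_{\mathcal Z},\qquad
\limsup_{h\to0}\|m_h-\rho_tv_t\|_{L^1(\Omega)}\le2L\mu_{\mathcal Z}.
$$

3. *For the same fields and every $t\in(0,1)$, $\rho_h(t)\to\rho_t$ in $L^1(U)$ for each compact set $U\subset\{x\in D;\ v_t(x)\notin\mathcal Z\}$.*

On meshes in general position, the scheme thus converges strongly whenever almost every particle moves. The next statement has no condition on the optimal map.

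**Corollary 5.3.** *Assume $|\mathcal Z|=0$ and fix $\lambda\in(0,1)$. For $x_*\in D$, let $\rho_h$ be a minimizing density for $r=1$, with $\rho_1$ replaced by its image under $y\mapsto x_*+\lambda(y-x_*)$. Set*

$$
c_t=1-t+\lambda t,\qquad s(t)=\lambda t/c_t .
$$

*Then, for almost every $x_*$, the image of $\rho_h(t)$ under $z\mapsto x_*+(z-x_*)/c_t$ converges to $\rho_{s(t)}$ in $L^1(\mathbb R^d)$, uniformly in $t\in[0,1]$.*

*Proof.* The new target has finite entropy and is supported in $D$. The new optimal map is $x_*+\lambda(\nabla u-x_*)$, with displacement $\lambda\nabla u(x)-x+(1-\lambda)x_*$. By Fubini's theorem, for almost every $x_*$ this vector lies outside $\mathcal Z$ for $\rho_0$-a.e. $x$.

Theorem 5.2 then gives uniform $L^1$ convergence to the new geodesic. Its particle paths are $x_*+c_t(X_{s(t)}-x_*)$, and pushing forward by a dilation preserves $L^1$ distances. ∎

For $r=0$ the situation is opposite.

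**Theorem 5.4.** *Let the meshes be simplicial, $V_h=\mathcal{BDM}_1$ and $r=0$. For all data of finite entropy there are minimizers of (5.1) with the following property. In every box compactly contained in the interior of $\Omega$, a proportion at least $\frac12-o(1)$ of the values $\rho_h^i|_T$ is zero. Consequently,*

$$
\liminf_{h\to0}\ \tau\sum_{i=1}^{N-1}\|\rho_h^i-\rho_{t_i}\|_{L^1(D)}\ge\frac1{2C_{\rm mesh}} .
$$

**Remark 5.5 (Positivity constraint).** The algorithm in [13, Section 6] drops the constraint $\rho\ge0$, a case that the convergence theorem of that paper does not cover. Theorem 5.2 covers it. It also allows an optimization error $o(h)$ in the action.

**Remark 5.6 (Scope).** Theorem 5.2 gives no rate. It does not decide what happens to the aligned mass, including mass at rest, when the data are left unchanged. The role of $\mathcal Z$ is consistent with the observation in [13, Section 8] that the remaining oscillations depend on the structure of the mesh.

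## Appendix A. Proof of Theorem 5.2

### A.1. The action controls the residual

Let $\sigma$ be admissible with $\bar\rho\ge0$. We write $|\cdot|_S$ and $|\cdot|_T$ for the root mean square on $S$ and $T$, and set

$$
e_S=\frac{|m-\bar\rho\,\bar b|_S^2}{\bar\rho}+\bar\rho\,(\operatorname{osc}_Sb)^2,\qquad E(\sigma)=\sum_S|S|\,e_S .
$$

By (3.4), the second term contributes $o(h)$ to $E(\sigma)$.

On each prism, $m$ is affine and $|\rho-\bar\rho|\le\frac\tau2|\operatorname{div}m|$. Inverse inequalities therefore give, pointwise on $S$,

$$
|m-\bar\rho b|\le C\sqrt{\bar\rho\,e_S},\qquad|\rho-\bar\rho|\le C\frac\tau h\sqrt{\bar\rho\,e_S}. \tag{A.1}
$$

**Lemma A.1.** *Uniformly in $\sigma$,*

$$
cE(\sigma)-o(h)\le\mathcal A^1(\sigma)-\tfrac12W_2^2(\rho_0,\rho_1)\le CE(\sigma)+o(h).
$$

*Proof.* Put $a=\partial_t\psi=-|b|^2/2$. Since $\sigma$ is divergence free,

$$
\mathcal D_h:=\int_\Omega(\rho a+m\cdot b)=\int_D\psi(1)\Pi_h\rho_1-\int_D\psi(0)\Pi_h\rho_0 .
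$$

For $j=0,1$,

$$
\Big|\int_D\psi(j)(\Pi_h\rho_j-\rho_j)\Big|=\Big|\int_D(\psi(j)-\Pi_h\psi(j))(\Pi_h\rho_j-\rho_j)\Big|\le Lh\|\Pi_h\rho_j-\rho_j\|_{L^1}=o(h).
$$

By (3.3) and Lemma 3.1, $\mathcal D_h=\frac12W_2^2(\rho_0,\rho_1)+o(h)$. Next, Lemma 5.1 gives

$$
\mathcal A^1(\sigma)-\mathcal D_h=\int_\Omega\Big[\frac{|\bar m-\bar\rho\bar b|^2+\theta|m-\bar m|^2}{2\bar\rho}+\frac{\bar\rho}2|b-\bar b|^2-(\rho-\bar\rho)(a-\bar a)-(m-\bar m)\cdot(b-\bar b)\Big].
$$

The integral of the first term is comparable to $E(\sigma)$, up to $o(h)$. The second term contributes $o(h)$. By (A.1) and (3.4), the last two contribute at most $C(E(\sigma)h^2/\delta)^{1/2}$ in absolute value. Young's inequality concludes the proof. ∎

### A.2. A competitor with residual $o(h)$

**Proposition A.2.** *There are admissible fields with $\rho\ge0$ and $E(\sigma)=o(h)$.*

*Proof.* **Step 1: a continuous curve.** We construct a curve $(\hat\rho,\hat m)$ of unit mass in $\mathbb R^d$ such that

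$$
\mathcal E(\hat\rho,\hat m)+\int_0^1\big(h^2I(\hat\rho_t)+\ell(t)\big)\,dt=o(h),\qquad\ell(t):=\hat\rho_t(\mathbb R^d\setminus D_{3h}). \tag{A.2}
$$

Its endpoints will be supported in $D_{3h}$. They will be obtained from $\rho_0$ and $\rho_1$ by moving a mass $o(1)$ over a distance $O(h)$.

Let $G$ be the set of $x$ such that both $x$ and $\nabla u(x)$ lie in $D_{h^{1/4}}$, and let $B=D\setminus G$. For $A=D\setminus D_{h^{1/4}}$ and $j=0,1$,

$$
\rho_j(A)\le h^{-1/8}|A|+\frac8{\log(1/h)}\int_{\{\rho_j>h^{-1/8}\}}\rho_j\log\rho_j .
$$

Since $|A|\le Ch^{1/4}$, we get $\rho_0(B)=o(1/\log(1/h))$. The left side of (A.2) is subadditive, so we may treat $B$ and $G$ separately and add the two curves.

*Particles in $B$.* Fix a ball in $D$ with centre $x_*$ and radius $r_*$. Let $\varepsilon(t)=\sqrt{h(h+t_*)}$, let $Z$ have law $g$, and replace each path by

$$
Y_t=X_t+\varepsilon(t)\Big(\frac4{r_*}(x_*-X_t)+Z\Big).
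$$

For small $h$, convexity gives $Y_t\in D_{3\varepsilon(t)}\subset D_{3h}$. The endpoints move by $O(h)$. Take the curve obtained by averaging these paths over $Z$ and $1_B\rho_0$. By Jensen's inequality, its contribution to (A.2) is at most

$$
C\Gamma+C\rho_0(B)\int_0^1\Big(\dot\varepsilon^2+\varepsilon^2\Lambda^2+\frac{h^2}{\varepsilon^2}\Big)dt\le C\Gamma+C\rho_0(B)\int_0^1\frac{h\,dt}{h+t_*}=o(h).
$$

*Particles in $G$.* The densities $\rho_t^G=(X_t)_\#(1_G\rho_0)$ are supported in $D_{h^{1/4}}$. Fix $\alpha\in(0,1/2)$, let $s(t)=h\min(t_*,\alpha)$, and let $k_s$ be the Gaussian with covariance $s\,\mathrm{Id}$. In this part of the proof, put

$$
\hat\rho=\rho_t^G*k_s,\qquad\hat m=(\rho_t^Gv_t)*k_s-\tfrac12\dot s\,\nabla\hat\rho .
$$

This is a curve from $\rho^G_0$ to $\rho^G_1$, and its mass outside $D_{3h}$ is at most $Ce^{-c/\sqrt h}$. For $0<t<1$ it is smooth in space with Gaussian decay, so $\frac d{dt}H(\hat\rho)=\int\hat m\cdot\nabla\log\hat\rho$. Expanding the square gives

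$$
J(\hat\rho,\hat m)+\dot s\,\frac d{dt}H(\hat\rho)+\frac{\dot s^2}4I(\hat\rho)=J\big(\hat\rho,(\rho^G_tv_t)*k_s\big)\le\int_G|v_0|^2\rho_0 . \tag{A.3}
$$

On the other hand, (3.2) and (3.3) give

$$
\mathcal E(\hat\rho,\hat m)\le\int_0^1J(\hat\rho,\hat m)\,dt-\int_G|v_0|^2\rho_0+\Gamma .
$$

Jensen's inequality and displacement convexity give

$$
H(\hat\rho_t)\le H(\rho_t^G)\le(1-t)H(\rho_0^G)+tH(\rho_1^G).
$$

Integrating (A.3) in time, we obtain

$$
\mathcal E(\hat\rho,\hat m)+\frac{h^2}4\int_{\{t_*<\alpha\}}I(\hat\rho)\,dt\le\Gamma+h\big[H(\rho^G_0)-H(\hat\rho_\alpha)+H(\rho_1^G)-H(\hat\rho_{1-\alpha})\big].
$$

As $h\to0$, $H(\rho_j^G)\to H(\rho_j)$ by dominated convergence. By lower semicontinuity of the entropy, the upper limit of the bracket is at most

$$
H(\rho_0)-H(\rho_\alpha)+H(\rho_1)-H(\rho_{1-\alpha}),
$$

which tends to zero with $\alpha$.

It remains to bound the Fisher information for $t_*\ge\alpha$, where $s=h\alpha$. By the Cauchy–Schwarz and Jensen inequalities,

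$$
sI(\hat\rho)\le\big(\sqrt s\,\|\nabla\hat\rho\|_{L^1}\big)^{1/2}\Big(s^{3/2}\int\frac{|\nabla\hat\rho|^3}{\hat\rho^2}\Big)^{1/2}\le C\big(\sqrt s\,\|\nabla\hat\rho\|_{L^1}\big)^{1/2}.
$$

For $f\in L^1$, the quantity $\sqrt s\,\|f*\nabla k_s\|_{L^1}$ is at most $C\|f\|_{L^1}$. It tends to zero as $s\to0$, by density of smooth functions. Since $\|\rho_t^G-\rho_t\|_{L^1}=\rho_0(B)\to0$, dominated convergence yields

$$
h^2\int_\alpha^{1-\alpha}I(\hat\rho)\,dt=o(h).
$$

Letting $\alpha=\alpha_h\to0$ slowly enough and adding the two curves proves (A.2).

**Step 2: discretization in space.** Fix $\kappa\in(0,1)$. Let $p$ be the nearest point projection onto $D_h$, and set

$$
\rho'=p_\#\hat\rho,\qquad m'=p_\#\big((\nabla p)\hat m\big),\qquad(\tilde\rho,\tilde m)=(\rho',m')*g_{\kappa h}.
$$

Both pairs are curves, because $\hat\rho$ and $\hat m$ have densities and may be tested against Lipschitz functions. The second is smooth in space and compactly supported in $\mathring D$. Since $p$ is $1$-Lipschitz and equals the identity on $D_h$,

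$$
J(\rho',m'-\rho'b)\le2J(\hat\rho,\hat m-\hat\rho b)+C\ell. \tag{A.4}
$$

Take a cutoff $0\le\xi\le1$, equal to $1$ on $D_{3h}$ and to $0$ outside $D_{2h}$, with $|\nabla\xi|\le1/h$. Then $\rho'-\xi^2\hat\rho$ is a positive measure of mass at most $\ell$. Hence

$$
h^2I(\tilde\rho)\le h^2I(\xi^2\hat\rho)+\kappa^{-2}I(g)\,\ell\le2h^2I(\hat\rho)+C_\kappa\ell. \tag{A.5}
$$

At a fixed time, let $b_T$ be the value of $b$ at the centre of an element $T$, and let $w=\tilde m-\tilde\rho b_T$. On $T$,

$$
R_h\tilde m-(\Pi_h\tilde\rho)b_T=R_h\big(w+(\tilde\rho-\Pi_h\tilde\rho)b_T\big).
$$

We apply (4.1), the Poincaré inequality in $L^1$, and Cauchy–Schwarz with weight $\tilde\rho$. This gives

$$
\int_T\frac{|R_h\tilde m-(\Pi_h\tilde\rho)b_T|^2}{\Pi_h\tilde\rho}\le C\int_T\frac{|w|^2+h^2|\nabla w|^2+h^2|\nabla\tilde\rho|^2}{\tilde\rho}.
$$

Write $m'-\rho'b=f\rho'$. Cauchy–Schwarz inside the convolution shows that, on $T$,

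$$
\frac{|w|^2+h^2|\nabla w|^2}{\tilde\rho}\le C\big((|f|^2+h^2\Lambda^2)\rho'\big)*\Big(g_{\kappa h}+h^2\frac{|\nabla g_{\kappa h}|^2}{g_{\kappa h}}\Big).
$$

The last kernel has integral $1+\kappa^{-2}I(g)$. We sum over $T$, integrate in time, and use (A.2), (A.4), (A.5) and (3.4). For fixed $\kappa$, the pair $(\Pi_h\tilde\rho,R_h\tilde m)$ is therefore a curve in $Q_h\times V_h$ with residual $o(h)$.

**Step 3: the endpoints.** We move mass along chains of elements, as in [9, 11]. Let $T,T'$ share a facet. A unit mass can be transferred from $T$ to $T'$ in time $s$ by the density

$$
\cos^2\Big(\frac{\pi t}{2s}\Big)\frac{1_T}{|T|}+\sin^2\Big(\frac{\pi t}{2s}\Big)\frac{1_{T'}}{|T'|}.
$$

The momentum is $\frac d{dt}\sin^2(\frac{\pi t}{2s})$ times the Raviart–Thomas basis function with unit flux, which has size $O(h^{1-d})$. Hence $\int_0^sJ\,dt\le Ch^2/s$. By concatenation, the same bound holds for any two elements at distance $O(h)$.

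By construction, $\tilde\rho(0)$ is obtained from $\rho_0$ by moving a mass $o(1)$ by $O(h)$ and the remaining mass by at most $\kappa h$. The points within distance $\kappa h$ of a facet form a set of measure at most $C\kappa$. The mass that changes element is thus at most $\omega(\kappa)+o(1)$, where

$$
\omega(\kappa)=\sup_{|A|\le C\kappa}(\rho_0+\rho_1)(A)\longrightarrow0\qquad\text{as }\kappa\to0 .
$$

Choose $s=h\sqrt{\omega(\kappa)}$. By subadditivity, we can join $\Pi_h\rho_0$ to $\Pi_h\tilde\rho(0)$ during $[0,s]$ with residual at most

$$
C\big(\omega(\kappa)+o(1)\big)\frac{h^2}s+2L^2s\le Ch\sqrt{\omega(\kappa)}+o(h).
$$

We do the same on $[1-s,1]$, and rescale the curve of Step 2 affinely in time to $[s,1-s]$. The rescaling amounts to changing $b$ by $O(h\Lambda)$ and multiplying the residual by a bounded factor. We obtain a curve $(\rho^\circ,m^\circ)$ in $Q_h\times V_h$ from $\Pi_h\rho_0$ to $\Pi_h\rho_1$ such that

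$$
\mathcal E(\rho^\circ,m^\circ)\le Ch\sqrt{\omega(\kappa)}+o(h), \tag{A.6}
$$

with $C$ independent of $\kappa$.

**Step 4: discretization in time.** Let $P_0$ and $P_N$ be the Dirac masses at $0$ and $1$. For $0<i<N$, let $P_i$ be the uniform probability on $[t_{i-1},t_{i+1}]$. Define

$$
\rho^i=\int\rho^\circ\,dP_i,\qquad m^i=\int_0^1w_i\,m^\circ\,dt,\qquad w_i(t)=\frac{P_i((t,1])-P_{i-1}((t,1])}\tau .
$$

This field is admissible and $\rho\ge0$. The weight $w_i$ is a probability density, bounded by $1/\tau$ and supported in $I_i=[t_{i-2},t_{i+1}]\cap[0,1]$. Moreover, on the $i$-th slab,

$$
\bar\rho\ge\frac1{4\tau}\int_{I_i}\rho^\circ\,dt .
$$

Fix $S=(t_{i-1},t_i]\times T$ and put $f(t)=m^\circ(t)-\rho^\circ(t)\,\bar b|_S$ on $T$. Then

$$
m^i-\bar\rho\,\bar b=\int w_if\,dt+\Big(\int w_i\rho^\circ\,dt-\bar\rho\Big)\bar b .
$$

The parenthesis is the difference of two averages of $\rho^\circ$ over $I_i$. Its absolute value is thus at most

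$$
\int_{I_i}|\partial_t\rho^\circ|\,dt=\int_{I_i}|\operatorname{div}f|\,dt\le\frac Ch\int_{I_i}|f|_T\,dt .
$$

Since $\tau\le Ch$, Cauchy–Schwarz gives

$$
\frac{|m-\bar\rho\,\bar b|_S^2}{\bar\rho}\le\frac C{\bar\rho}\Big(\frac1\tau\int_{I_i}|f|_T\,dt\Big)^2\le\frac C\tau\int_{I_i}\frac{|f|_T^2}{\rho^\circ}\,dt .
$$

Summing over the prisms yields $E(\sigma)\le C\mathcal E(\rho^\circ,m^\circ)+o(h)$. By (A.6), it remains to let $\kappa=\kappa_h\to0$ slowly enough. ∎

Lemma A.1 and Proposition A.2 prove part (1). They also show that the fields in part (2) satisfy

$$
E:=E(\sigma_h)=o(h). \tag{A.7}
$$

From now on $\sigma=(\rho,m)$ denotes these fields, and $e$ is the function equal to $e_S$ on $S$. We have $\int_De(t)\le E/\tau$ at every time. Hence, by (A.1),

$$
\sup_t\|\rho(t)-\bar\rho(t)\|_{L^1}\le C\frac\tau h\Big(\frac E\tau\Big)^{1/2}\le C\Big(\frac Eh\Big)^{1/2}\to0. \tag{A.8}
$$

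### A.3. Renormalization

Fix $\chi\in C_c^\infty(\mathbb R^d\setminus\mathcal Z)$ with $0\le\chi\le1$, and set $f_h=\chi(b)\sqrt{\bar\rho}$.

**Lemma A.3.** *For every $\zeta\in C_c^\infty([0,1]\times\mathring D)$, uniformly in $t\in[0,1]$,*

$$
\int_Df_h(t)\zeta(t)-\int_Df_h(0)\zeta(0)-\int_0^t\!\!\int_Df_h\Big(\partial_t\zeta+b\cdot\nabla\zeta+\tfrac12\zeta\,\Delta\psi\Big)\longrightarrow0 .
$$

*Proof.* Put $\mathbf b=(1,b)$ and $\eta=\sigma-\bar\rho\,\mathbf b$. By (A.1), $|\eta|\le C\sqrt{\bar\rho e}$. Since $\sigma$ is divergence free in space-time, $\operatorname{div}_{t,x}\eta=-\bar\rho\,\Delta\psi$ inside each prism. On an interior face with normal $n$, pointing from the side $-$ to the side $+$, the jumps satisfy

$$
[\bar\rho]\,\mathbf b\cdot n+[\eta\cdot n]=0. \tag{A.9}
$$

Fix $\nu>0$ and define

$$
\beta=\sqrt{\bar\rho+\nu},\qquad\mathbf y=\beta\,\mathbf b+\frac\eta{2\beta}.
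$$

Inside each prism,

$$
\operatorname{div}_{t,x}\mathbf y=\Big(\frac\beta2+\frac\nu{2\beta}\Big)\Delta\psi .
$$

On a face, (A.9) and $[\bar\rho]=\beta_+^2-\beta_-^2$ give the identity

$$
[\mathbf y\cdot n]=\frac{[\beta]^2}{2\beta_+}\,\mathbf b\cdot n-\frac{[\beta]}{2\beta_+\beta_-}\,\eta_-\cdot n .
$$

Since $|[\beta]|\le|[\sqrt{\bar\rho}]|$, it follows that

$$
|[\mathbf y\cdot n]|\le\frac C{\sqrt\nu}\Big([\sqrt{\bar\rho}]^2+\frac{|\eta_-\cdot n|^2}{\beta_-^2}\Big). \tag{A.10}
$$

We estimate the jumps on the faces that meet the support of $\Theta=\zeta\chi(b)$.

*Faces normal to the time axis.* Here $\mathbf b\cdot n=1$. By (A.1) and (A.9), the parenthesis in (A.10) is at most $C(\tau/h)^2(e_++e_-)$. The face has measure $|S|/\tau$.

*Lateral faces.* If $|b\cdot n|\ge\gamma/2$ at a point of a lateral face, then (A.9) gives

$$
\frac\gamma2\,|[\bar\rho]|\le C\big(\sqrt{\bar\rho_+e_+}+\sqrt{\bar\rho_-e_-}\big),
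$$

and therefore

$$
[\sqrt{\bar\rho}]^2\le C\gamma^{-2}(e_++e_-). \tag{A.11}
$$

Now let a lateral face meet the support of $\Theta$. Then $b$ takes a value in $\operatorname{supp}\chi$ on this face. For small $h$, the two adjacent prisms are joined, within their slab, by a chain as in Section 4.3, with $\gamma$ and $M$ depending only on $\chi$.

Along the chain, $b$ varies by $O(h/\delta)=o(1)$, so (A.11) applies to each of its facets. The parenthesis in (A.10) is thus at most $C\sum e_S$, the sum being taken over the chain. The face has measure at most $C|S|/h$, and each prism belongs to boundedly many chains.

Adding the contributions of all faces and using $\tau\le Ch$, we find

$$
\sum_F\int_F|\Theta|\,|[\mathbf y\cdot n]|\le\frac C{\sqrt\nu}\,\frac Eh. \tag{A.12}
$$

For fixed $\nu$ this tends to zero, by (A.7).

Next, integrate $\mathbf y\cdot\nabla_{t,x}\Theta$ by parts on the intersection of each prism with $(0,t)\times D$. By (3.2), $\mathbf b\cdot\nabla_{t,x}\chi(b)=0$ almost everywhere. Up to the face terms (A.12), we obtain

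$$
\Big[\int_D\Theta\Big(\beta+\frac{\rho-\bar\rho}{2\beta}\Big)\Big]_0^t=\int_0^t\!\!\int_D\Big(\beta\chi(b)(\partial_t\zeta+b\cdot\nabla\zeta)+\Theta\Big(\frac\beta2+\frac\nu{2\beta}\Big)\Delta\psi+\frac\eta{2\beta}\cdot\nabla_{t,x}\Theta\Big).
$$

The last term is bounded by $C\int_\Omega\sqrt e\,\Lambda\le C(E/\delta)^{1/2}\to0$. The terms containing $\rho-\bar\rho$ tend to zero uniformly in $t$, by the estimate used in (A.8).

Finally, $0\le\beta-\sqrt{\bar\rho}\le\sqrt\nu$ and $\nu/\beta\le\sqrt\nu$. Since $\int_D|\Delta\psi|\le C$, replacing $\beta$ by $\sqrt{\bar\rho}$ and dropping $\nu/(2\beta)$ produces an error $O(\sqrt\nu)$. We let $h\to0$ and then $\nu\to0$. ∎

### A.4. Passage to the limit

Put

$$
f^*(t)=\chi(v_t)\sqrt{\rho_t},\qquad a_\chi=\int_D\chi(v_0)^2\rho_0 .
$$

By Section 3, $f^*$ is continuous from $[0,1]$ to $L^2(D)$, and $\|f^*(t)\|_{L^2}^2=a_\chi$ for all $t$. We show that $f_h$ converges strongly to $f^*$.

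*Convergence of norms.* Test the discrete continuity equation with $\chi(b)^2$. This gives

$$
\Big|\int_D\chi(b(t))^2\rho(t)-\int_D\chi(b(0))^2\,\Pi_h\rho_0\Big|\le\int_\Omega|\eta|\,|\nabla_{t,x}\chi(b)^2|\le C(E/\delta)^{1/2}.
$$

Since $b(0)\to v_0$ almost everywhere, (A.8) yields

$$
\|f_h(t)\|_{L^2}^2\to a_\chi\ \text{ uniformly in }t,\qquad f_h(0)\to f^*(0)\ \text{ in }L^2. \tag{A.13}
$$

*The weak limit.* By (3.2), $\|\Delta\psi(t)\|_{L^2(D)}\le Ct_*^{-1/2}$, which is integrable in time. For a test function $\zeta$ independent of time, Lemma A.3 therefore shows that the functions $t\mapsto\int f_h(t)\zeta$ are uniformly close to an equicontinuous family.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence with the following property. There is a weakly continuous $f:[0,1]\to L^2(D)$ such that $f_h(t_h)\rightharpoonup f(t)$ whenever $t_h\to t$. By (A.13), $f(0)=f^*(0)$.

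On compact subsets of $(0,1)\times\mathbb R^d$, we have $b\to v$ uniformly. We also have $\Delta\psi\to\operatorname{div}v$ in $L^2$ there, by continuity of affine changes of the time variable in $L^2$. Lemma A.3 thus gives

$$
\partial_tf+\operatorname{div}(fv)=\tfrac12f\operatorname{div}v\qquad\text{in }(0,1)\times\mathring D. \tag{A.14}
$$

*Characteristics.* Let $\Phi_t(z)=z+(t-\frac12)v(\frac12,z)$. By (3.1), the map $(t,z)\mapsto(t,\Phi_t(z))$ is a locally bi-Lipschitz homeomorphism of $(0,1)\times\mathbb R^d$. Its Jacobian $j$ is positive and satisfies $\partial_tj=j\,(\operatorname{div}v)(t,\Phi_t)$.

Changing variables in the weak form of (A.14), we find

$$
\partial_t\big(f(t,\Phi_t)\sqrt j\,\big)=0\qquad\text{on }\{(t,z);\ \Phi_t(z)\in\mathring D\}.
$$

Also $f^*(t,\Phi_t)\sqrt j=f^*(\frac12,\cdot)$. For $\rho_{1/2}$-a.e. $z$, the segment $t\mapsto\Phi_t(z)$ has both endpoints in $\mathring D$, so it stays in $\mathring D$.

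Hence $\int_Df(t)f^*(t)$ is almost everywhere equal to a constant. This function of $t$ is continuous on $[0,1]$, so it equals its initial value $a_\chi$ for every $t$. With (A.13), we conclude that

$$
\|f_h(t_h)-f^*(t)\|_{L^2}^2\to a_\chi-2a_\chi+a_\chi=0\qquad\text{whenever }t_h\to t .
$$

The limit does not depend on the subsequence. Therefore

$$
\sup_{t\in[0,1]}\big\|\chi(b(t))^2\bar\rho(t)-\chi(v_t)^2\rho_t\big\|_{L^1}\to0. \tag{A.15}
$$

*Conclusion.* The remaining parts, $(1-\chi(b)^2)\bar\rho$ and $(1-\chi(v_t)^2)\rho_t$, are nonnegative. Each has mass $1-a_\chi+o(1)$. By (A.8) and (A.15),

$$
\limsup_{h\to0}\sup_t\|\rho(t)-\rho_t\|_{L^1}\le2(1-a_\chi).
$$

Letting $\chi$ increase to the indicator of $\mathbb R^d\setminus\mathcal Z$ gives the first bound of part (2). The second follows from

$$
|m-\rho_tv_t|\le|m-\bar\rho b|+L|\bar\rho-\rho_t|+\rho_t|b-v_t|,
$$

together with (A.1), (A.7) and (A.8). For part (3), apply (A.15) with $\chi=1$ near $v_t(U)$. ∎

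## Appendix B. Proof of Theorem 5.4

*The constraint.* Let $f\in Q_h$ and $w\in Q_h^d$. We claim that there is $m\in\mathcal{BDM}_1$, with zero normal trace on $\partial D$, divergence $f$ and element averages $w$, if and only if

$$
\int_D(f\xi+w\cdot\nabla\xi)=0\qquad\text{for all continuous piecewise affine }\xi. \tag{B.1}
$$

To see this, identify a linear form on $Q_h\times Q_h^d$ with a possibly discontinuous piecewise affine function $\xi$, through its mean and gradient on each element. Its value on $(\operatorname{div}m,\bar m)$ is

$$
\sum_T\int_T(\xi\operatorname{div}m+\nabla\xi\cdot m)=-\sum_F\int_F[\xi]\,m\cdot n_F .
$$

The normal traces of $m$ are arbitrary affine functions on the interior facets. The form therefore vanishes for all $m$ exactly when $\xi$ is continuous, which proves the claim.

*A linear program.* For small $h$, problem (5.1) has a finite value by Proposition A.2, since $\mathcal A^0\le\mathcal A^1$. Take a minimizer and freeze its velocity $w=\bar m/\bar\rho$, with $w=0$ where $\bar\rho=0$.

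Consider the nonnegative densities $\rho^1,\dots,\rho^{N-1}$ that satisfy, with the prescribed $\rho^0$ and $\rho^N$,

$$
\int_D(\rho^i-\rho^{i-1})\,\xi_z=\frac\tau2\int_D(\rho^i+\rho^{i-1})\,w^i\cdot\nabla\xi_z \tag{B.2}
$$

for $1\le i\le N$ and for the hat function $\xi_z$ of every vertex $z$. They form a nonempty polytope, which is bounded by conservation of mass.

By (B.1) and Lemma 5.1, each point of this polytope is the density of an admissible field with action $\frac12\int_\Omega\bar\rho\,|w|^2$. This expression is affine in $\rho$, so its minimum is attained at a vertex of the polytope. That vertex gives a minimizer of (5.1). At a vertex, the columns of the system (B.2) corresponding to nonzero unknowns are linearly independent.

*Counting.* Take an interior box containing $k$ consecutive time levels and $n$ spatial elements, and let $n'$ be the number of vertices of these elements. The unknown $\rho^i|_T$ occurs only in the equations $(i,z)$ and $(i+1,z)$ with $z$ a vertex of $T$. Hence at most $(k+1)n'$ of the $kn$ unknowns in the box are nonzero.

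The solid angles of a simplex add up to at most half of the full angle. Indeed, the open tangent cones at its vertices and their opposites are pairwise disjoint for $d\ge2$, since the differentials of the barycentric coordinates have different sign patterns on them. Summing the angles around the $n'$ vertices gives

$$
n'\le\frac n2+O(h^{1-d}).
$$

Since $k\to\infty$ and $n\ge ch^{-d}$, a proportion at least $\frac12-o(1)$ of the unknowns vanishes.

Let $\Omega_h^0$ be the union of the prisms $(t_{i-1},t_i]\times T$ with $0<i<N$ and $\rho^i|_T=0$. Because $h^d/C_{\rm mesh}\le|T|\le h^d$, this set occupies a fraction at least $1/(2C_{\rm mesh})-o(1)$ of every interior box. Approximating $(t,x)\mapsto\rho_t(x)$ in $L^1(\Omega)$ by nonnegative step functions, we obtain

$$
\liminf_{h\to0}\int_{\Omega_h^0}\rho_t\,dx\,dt\ge\frac1{2C_{\rm mesh}} .
$$

Since $t\mapsto\rho_t$ is uniformly continuous in $L^1$, this integral is at most $\tau\sum_{i=1}^{N-1}\|\rho^i-\rho_{t_i}\|_{L^1}+o(1)$. ∎
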